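# Estimation of monotone partially linear index model with almost as many controls as observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the linear part of a monotone partially linear single index model can be. Besides a fixed number of regressors of interest, our model contains an arbitrary matrix of controls, such as fixed effects, which has unrestricted coefficients and leaves $N$ of the $n$ degrees of freedom. The link is bounded and monotone, and may have jumps and flat pieces. Errors are sub-Gaussian. Given the controls, the regressors of interest are bounded, nondegenerate and independent across small clusters, and the index regressors have unknown densities bounded above and below on a common convex set containing a known ball. We estimate the linear coefficients, and the index if the link is not nearly constant, at the rate $N^{-1/2}+\sqrt n(\log n/N)^2$ whenever this tends to zero. For a suitable control matrix, no estimator improves on this rate except possibly by the logarithm. Up to logarithms, the worst-case thresholds are therefore $N\asymp n^{1/3}$ for $\sqrt N$-consistency and $N\asymp n^{1/4}$ for consistency. The same estimator adapts to Hölder continuous densities, for which both thresholds are lower. Above the first threshold we give asymptotically valid confidence intervals, under homoskedasticity or a leverage condition.

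## 1 Introduction

We study the monotone partially linear single index (PLSI) model with controls,

$$Y_i=X_i'\beta_0+\psi_0(Z_i'\alpha_0)+D_i'\eta_0+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The regressors of interest $X_i\in\mathbb R^k$ and $Z_i\in\mathbb R^d$ have fixed dimensions $k\ge0$ and $d\ge2$. The index $\alpha_0$ is a unit vector, and the link $\psi_0$ is unknown and nondecreasing. The controls $D_i$ include a constant and may have any dimension. Their coefficient $\eta_0$ need be neither sparse nor small. We condition on the matrix $D$ with rows $D_i'$ and write

$$N=n-\operatorname{rank}(D).$$

With a smooth link and a linear part of fixed dimension, the PLSI model is well understood; see Carroll *et al.* (1997), Xia and Härdle (2006), and Liang *et al.* (2010). For monotone single index models, Balabdaoui, Durot and Jankowski (2019) analyzed least squares. Balabdaoui, Groeneboom and Hendrickx (2019) and Balabdaoui and Groeneboom (2020) obtained $\sqrt n$-consistent estimators from isotonic score equations. Our starting point is Xu and Otsu (2020), who added a linear part and showed that $(\beta_0,\alpha_0)$ can still be estimated at the $\sqrt n$ rate without a bandwidth. Their theory is for i.i.d. data, a differentiable link, and a linear part of fixed dimension.

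In applications, however, the linear part is where fixed effects and other controls enter, and its dimension is often comparable to $n$. Cattaneo, Jansson and Newey (2018) and Kline, Saggio and Sølvsten (2020) developed inference for linear models in this situation. For the PLSI model, the closest work we know is Chen, Gao and Li (2013), which treats unit effects in long panels with a smooth link. We are not aware of a result for an unknown link and a general control matrix of rank proportional to $n$.

We determine how many controls the monotone model can accommodate. Suppose that the link is bounded and the errors are sub-Gaussian. Suppose also that, given $D$, the regressors of interest are bounded, nondegenerate and independent across small clusters, and that the $Z_i$ have densities bounded above and below on a common convex set containing a known ball. These densities are unknown and may differ across observations. Let them be Hölder of order $s\in[0,1]$, where $s=0$ imposes no continuity. For the least favorable control matrix, we show that the minimax rate for $\beta_0$, and for $\alpha_0$ if the link is not nearly constant, is

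$$\frac1{\sqrt N}+\frac{\sqrt n}{N^{2+s}}. \tag{2}$$

Our upper bound has a logarithmic factor in the second term and applies whenever it tends to zero.

Thus, even for $s=0$, the controls may use up all but $n^{1/3}(\log n)^{4/3}$ degrees of freedom, and the rate is still that of a parametric model with $N$ observations. Below $N\asymp n^{1/3}$ an obstruction appears. Fine oscillations of the link can interact with the heterogeneity of the regressors and imitate a change in the parameters. At $N\asymp n^{1/4}$ this rules out uniformly consistent estimation, although $N\to\infty$. None of the results requires a continuous or strictly increasing link, and those for $\beta_0$ hold even if $\alpha_0$ is unidentified.

The estimator combines three known ideas. Averaging against a spherically symmetric weight recovers the index up to scale (Brillinger, 1983; Newey and Ruud, 2005). Linear functionals can be estimated by minimax balancing weights (Donoho, 1994; Hirshberg and Wager, 2021). A union of convex models can be handled by comparing estimators built for pairs of models (Cai and Low, 2004; Goldenshluger and Lepski, 2008; Juditsky and Nemirovski, 2020). What is new here is the construction of balancing weights orthogonal to an arbitrary $D$, a coupling of the pairwise weights that preserves the $\sqrt N$ rate and the normal approximation, and the lower bound.

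Section 2 contains the estimator and the three theorems, and Section 3 gives two examples. The appendices contain the proofs.

## 2 Main results

### 2.1 Estimation method

Let $M$ be the orthogonal projection onto the complement of the column space of $D$. It has rank $N$ and annihilates constants. Let $\mathcal B$ be the closed unit ball of $\mathbb R^d$. We suppose that some ball inside the support of $Z_i$ is known, and translate and rescale $Z_i$ so that this ball is $\mathcal B$. By rotational symmetry,

$$b_0:=\int_{\mathcal B}z\,\psi_0(z'\alpha_0)\,dz=c_0\alpha_0,\qquad c_0=\int_{\mathcal B\cap\{z_1>0\}}z_1\{\psi_0(z_1)-\psi_0(-z_1)\}\,dz\ge0. \tag{3}$$

It is therefore enough to estimate $(\beta_0,b_0)$. For functions $f(x,z)=x'\beta+g(z)$, consider linear functionals

$$L(f)=a'\beta+\int\lambda(z)g(z)\,dz, \tag{4}$$

where $\lambda$ is bounded, vanishes outside the support of $Z_i$, and integrates to zero. Let $f_0(x,z)=x'\beta_0+\psi_0(z'\alpha_0)$. Each coordinate of $(\beta_0,b_0)$ equals $L(f_0)$ for such a functional: either $a$ is a coordinate vector and $\lambda=0$, or $a=0$ and $\lambda(z)=z_j1\{z\in\mathcal B\}$. We estimate one functional at a time.

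Put $\ell=\log n$ and $\omega=\log\ell$. Let $\mathcal A$ be a fixed $n^{-2}$-net of the unit sphere with $O(n^{2(d-1)})$ points, let $\mathcal T=\{j/n^2:j\in\mathbb Z,\ |j|\le n^3\}$, and write $h_{\alpha t}(z)=1\{z'\alpha>t\}$.

A *weight family* $w$ consists of a central vector $\bar w$ and vectors $w_{\alpha\gamma}=w_{\gamma\alpha}$, $\alpha,\gamma\in\mathcal A$. All of them lie in the range of $M$, and $\sum_iw_{\alpha\gamma,i}X_i=a$. The imbalance and the spread of the family are

$$\operatorname{imb}(w)=\max_{\alpha,\gamma\in\mathcal A,\ t\in\mathcal T}\Big|\sum_{i=1}^nw_{\alpha\gamma,i}h_{\alpha t}(Z_i)-L(h_{\alpha t})\Big|,\qquad \operatorname{spr}(w)=\max_{\alpha,\gamma\in\mathcal A}\|w_{\alpha\gamma}-\bar w\|.$$

Up to a constant, a monotone link is a positive mixture of steps. Small imbalance therefore makes $w_{\alpha\gamma}'Y$ nearly unbiased if the true index is either $\alpha$ or $\gamma$. Small spread makes all these estimators share nearly the same noise. We choose the family that minimizes the convex criterion

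$$Q(w)=\|\bar w\|+\frac{\sqrt N}{\ell}\|\bar w\|_\infty+\omega\{\operatorname{imb}(w)+\sqrt\ell\,\operatorname{spr}(w)\}, \tag{5}$$

taking the minimizer of smallest Euclidean norm if there are several. It does not depend on $Y$. We then select the direction whose estimators agree best:

$$\check\alpha\in\arg\min_{\alpha\in\mathcal A}\ \max_{\gamma\in\mathcal A}|w_{\alpha\gamma}'Y-w_{\alpha\alpha}'Y|,\qquad \hat L=w_{\check\alpha\check\alpha}'Y. \tag{6}$$

Applying this to the $k+d$ coordinates gives $(\hat\beta,\hat b)$, and we set $\hat\alpha=\hat b/\|\hat b\|$. If no weight family exists or $\hat b=0$, the undefined estimates are given arbitrary values.

The *linear version* of the estimator minimizes (5) subject to $w_{\alpha\gamma}=\bar w$ for all pairs. It has only $n$ variables, needs no selection step, and gives $\hat L=\bar w'Y$.

**Remark 1.** [Origin of the second term in (2)] If the law of the regressors were known, one could construct variables $\xi_i$ such that $\xi'MY/N$ is unbiased for $L(f_0)$. Its variance can nevertheless be of order $n/N^2$, because the means $E[f_0(X_i,Z_i)]$ vary with $i$. The remedy is to give up $K$ of the $N$ dimensions to remove these means. For one direction $\alpha$, the mean vectors of the steps $h_{\alpha t}$ trace a curve of length $O(\sqrt n)$, which lies within $O(\sqrt n/K)$ of a $K$-dimensional space. Since $K\le N$, an error of order $\sqrt n/N^2$ remains. The proof uses such infeasible weights only to bound the minimum of (5).

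**Remark 2.** [Inputs and computation] The estimator uses no bandwidth. It requires no knowledge of the densities, their smoothness, the error variance, or a bound on the link. For fixed $d$, the program (5) has size polynomial in $n$, but it is large, and we make no claim about its practical speed.

### 2.2 Convergence rate and lower bound

Fix $A\ge2$ and $s\in[0,1]$. Let $E_i$ denote expectation conditional on $\{(X_j,Z_j):j\ne i\}$, and let $m_i(z)=E_i[X_i|Z_i=z]$.

**Assumption.**

**A1** *The observations are partitioned into clusters of size at most $A$, and the regressors of different clusters are independent. We have $\|X_i\|\le A$. There is a compact convex set $\mathcal Z$ with $\mathcal B\subset\mathcal Z\subset A\mathcal B$ such that, conditional on $\{(X_j,Z_j):j\ne i\}$, $Z_i$ has a density $p_i$ on $\mathcal Z$ with $1/A\le p_i\le A$ and $|p_i(z)-p_i(\tilde z)|\le A\|z-\tilde z\|^s$.*

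**A2** *The eigenvalues of $\Sigma_i=E_i[\{X_i-m_i(Z_i)\}\{X_i-m_i(Z_i)\}']$ are at least $1/A$.*

**A3** *$\psi_0$ is nondecreasing and $|\psi_0|\le A$.*

**A4** *Conditional on all regressors, the $\epsilon_i$ are independent with mean zero and variances $\sigma_i^2$, and $E[e^{t\epsilon_i}]\le e^{At^2}$ for all $t\in\mathbb R$.*

**A5** *$\psi_0(1/2)-\psi_0(-1/2)\ge1/A$.*

A1 is an overlap condition. The law of the regressors may depend on the controls in an unknown way, but the support of $Z_i$ may not. For $s=0$ the Hölder condition is vacuous. A2 places no smoothness restriction on $m_i$. A5 keeps $c_0$ in (3) away from zero and is needed only for $\alpha_0$.

These conditions do not nest those of Xu and Otsu (2020). We add density bounds, A2 and lighter error tails. We drop differentiability of the link, monotonicity of the conditional mean at false parameter values, and the identification and rank conditions on the score.

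Everything except $(k,d,A,s)$ may change with $n$, including $D$, the parameters and the link. The asymptotic statements below are thus uniform over the model. Define

$$r_n=\frac1{\sqrt N}+\sqrt n\Big(\frac{\log n}N\Big)^{2+s}.$$

**Theorem 1.** *Assume A1–A4 and $r_n\to0$. Then, for any sequence of control matrices,*

$$\|\hat\beta-\beta_0\|+\|\hat b-b_0\|=O_p(r_n).$$

*If A5 also holds, then $\|\hat\alpha-\alpha_0\|=O_p(r_n)$. If $N\ge\sqrt n(\log n)^2$, the same conclusions hold for the linear version.*

In particular, $r_n\le2/\sqrt N$ when

$$N\ge n^{1/(3+2s)}(\log n)^{4/3}. \tag{7}$$

The next theorem shows that both terms of $r_n$ are needed. Let $\mathcal P(D)$ be the set of distributions satisfying (1) and A1–A5 with control matrix $D$.

**Theorem 2.** *There are $A_0,c>0$, depending only on $(k,d)$, with the following property. For all $A\ge A_0$, $s\in[0,1]$ and $1\le N<n$, there is a control matrix $D$ of rank $n-N$ such that every estimator $\tilde\alpha$ satisfies*

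$$\sup_{\mathcal P(D)}\Pr\Big\{\|\tilde\alpha-\alpha_0\|\ge c\min\Big(1,\ \frac1{\sqrt N}+\frac{\sqrt n}{N^{2+s}}\Big)\Big\}\ge\frac13.$$

*If $k\ge1$, the same bound holds for every estimator of $\beta_0$.*

Let $N\to\infty$. Uniformly over control matrices and distributions, $\sqrt N$-consistency is possible under (7) and impossible if $N=o(n^{1/(3+2s)})$. Consistency is possible if $N/(n^{1/(4+2s)}\log n)\to\infty$ and impossible if $N=O(n^{1/(4+2s)})$. We do not know whether the logarithm in $r_n$ can be removed.

The lower bound uses only independent observations and homoskedastic normal errors of unknown variance. Its proof embeds in (1) the failure of identification in the normal errors-in-variables model (Reiersøl, 1950).

### 2.3 Inference

Let $\theta_0=(\beta_0',\alpha_0')'$ and $\hat\theta=(\hat\beta',\hat\alpha')'$. Let $W_i\in\mathbb R^{k+d}$ collect the $i$-th entries of the central vectors of the $k+d$ functionals. Define

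$$\Gamma_0=\begin{bmatrix}\mathbb I_k&0\\0&(\mathbb I_d-\alpha_0\alpha_0')/\|b_0\|\end{bmatrix},$$

and let $\hat\Gamma$ be its plug-in estimator.

For a function $f$, write $\mathbf f$ for the vector with entries $f(X_i,Z_i)$. Let $\hat f$ minimize $\|M(Y-\mathbf f)\|$ over the functions $x'\beta+\sum_{t\in\mathcal T}\pi_th_{\alpha t}(z)$ with $\beta\in\mathbb R^k$, $\alpha\in\mathcal A$, $\pi_t\ge0$ and $\sum_t\pi_t\le\ell$. The residual vector is $\hat e=M(Y-\hat{\mathbf f})$. Variance estimation needs one more condition.

**Assumption.**

**A6** *Either (a) $\sigma_i^2$ does not depend on $i$, or (b) $\min_iM_{ii}\ge1/2+1/A$.*

Under (a), put $\hat\sigma_i^2=\|\hat e\|^2/N$. Under (b), follow Cattaneo, Jansson and Newey (2018) and put $(\hat\sigma_i^2)_{i\le n}=(M\circ M)^{-1}(\hat e\circ\hat e)$, where $\circ$ is the entrywise product. For a fixed unit vector $u\in\mathbb R^{k+d}$, let

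$$\hat V=\max\Big\{0,\ \sum_{i=1}^n(u'\hat\Gamma W_i)^2\hat\sigma_i^2\Big\}.$$

**Theorem 3.** *Assume A1–A6 and (7), and let $\Phi$ be the standard normal distribution function.*

*(i) For each $z>0$, the interval $u'\hat\theta\pm\{z\hat V^{1/2}+(N\omega)^{-1/2}\}$ has length $O_p(N^{-1/2})$ and contains $u'\theta_0$ with probability at least $2\Phi(z)-1-o(1)$.*

*(ii) If moreover $N/n$, $\min_i\sigma_i^2$ and $\|\Gamma_0u\|$ are bounded away from zero, then*

$$\hat V^{-1/2}u'(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,1).$$

*A5 is not needed if $u'\theta_0$ involves only $\beta_0$, in which case $\Gamma_0u$ and $\hat\Gamma u$ are read as $u$. The conclusions also hold for the linear version if $N\ge\sqrt n(\log n)^2$.*

We do not claim semiparametric efficiency in general. There is one case in which the unknown link and index cost nothing. Suppose that (7) holds, the errors are homoskedastic, and the $X_i$ are i.i.d. with variance $\Sigma$ and independent of the $Z_i$. For $L(f_0)=a'\beta_0$, inequality (13) below and Lemma 1 give $N\|\bar w\|^2\le a'\Sigma^{-1}a+o_p(1)$. By (16), $\hat\beta_j$ is then asymptotically as precise as least squares with $\psi_0$ and $\alpha_0$ known.

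## 3 Examples

### 3.1 Fixed effects

In a panel with unit effects and a fixed number $T\ge2$ of periods, $N=n(1-1/T)$. Taking units as clusters, A1 allows serially dependent regressors. Under A1–A5 the linear version is $\sqrt n$-consistent. For $T\ge3$ and $A\ge6$, A6(b) holds, so Theorem 3 allows heteroskedasticity. Theorem 1 also covers worker and firm effects, unit-specific trends, and interacted dummies, with no condition on connectivity or leverage.

### 3.2 Aggregated responses

Suppose that regressors are recorded for individuals, but responses are recorded only as totals over $m$ groups of size $T$, and that the model has a free intercept. Let the range of $M$ consist of the vectors that are constant on groups and sum to zero. Then $MY$ is a function of the totals, $N=m-1$ and $n=mT$. This is the control matrix used to prove Theorem 2. Under A1–A5, and up to logarithms, the optimal rate is $m^{-1/2}+\sqrt T\,m^{-3/2-s}$. The parametric rate thus survives for group sizes up to about $m^{2+2s}$.

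## A Proof of Theorem 1

**Notation.** Constants $C$ may change from line to line but do not depend on $n$. A bound holds *with high probability* (w.h.p.) if, for every $c>0$, its constants can be chosen so that it fails with probability at most $n^{-c}$ for large $n$. Polynomially many such bounds hold simultaneously by a union bound.

Write $\mu_f=E[\mathbf f]$. All projections are orthogonal, and $P\le M$ means that the range of $P$ lies in that of $M$. Put

$$K=\lceil N/(\ell\omega^3)\rceil .$$

Since $r_n\to0$, eventually $N\ge n^{1/6}$. Hence $K=o(N)$, and both $K$ and $N$ exceed every power of $\ell$.

### A.1 Proof of the rate

#### Step 1: Represent the functional

For $(a,\lambda)$ as in (4), define

$$\xi_i=\frac{\lambda(Z_i)}{p_i(Z_i)}+\Big(a-\int\lambda m_i\Big)'\Sigma_i^{-1}\{X_i-m_i(Z_i)\}. \tag{8}$$

This variable depends only on the cluster of $i$. By A1 and A2, $|\xi_i|\le CB$, where $B=\|a\|+\|\lambda\|_\infty$. Direct calculation gives

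$$E_i[\xi_i]=0,\qquad E_i[\xi_ig(Z_i)]=\int\lambda g,\qquad E_i[\xi_iX_i]=a.$$

Therefore $E[\xi_if(X_j,Z_j)]=L(f)1\{i=j\}$.

Let $P$ be a nonrandom projection of rank $N_P\in[N/2,N]$. Suppose $|f(X_i,Z_i)|\le C$ and $E[f(X_i,Z_i)^2]\le v^2$ for all $i$. In the decomposition $\xi'P\mathbf f=\xi'P\mu_f+\xi'P(\mathbf f-\mu_f)$, the second term has mean $N_PL(f)$. Lemma 1 gives, w.h.p.,

$$\Big|\frac{\xi'P\mathbf f}{N_P}-L(f)\Big|\le\frac{CB}N\big(\sqrt\ell\,\|P\mu_f\|+v\sqrt{N\ell}+\ell\big). \tag{9}$$

#### Step 2: Construct weights for a given projection

Partition $\mathbb R^d$ into lattice cubes of side $\ell^{-2}$, and let $I_0,I_1,\dots,I_{J-k}$ be those contained in $\mathcal Z$. Then $J\le\ell^C$. With $t=\sqrt d\,\ell^{-2}$, convexity gives $(1-t)\mathcal Z+t\mathcal B\subset\mathcal Z$. The cubes thus cover $(1-t)\mathcal Z$, and hence all of $\mathcal Z$ except a set of volume $O(\ell^{-2})$.

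Let $\varphi_1,\dots,\varphi_J$ be the functions $x_1,\dots,x_k,1_{I_1},\dots,1_{I_{J-k}}$. Define functionals of the form (4) by $L_j(f)=\beta_j$ for $j\le k$, and

$$L_{k+j}(f)=\frac1{|I_0|}\Big(\int_{I_j}g-\int_{I_0}g\Big).$$

Then $L_j(\varphi_l)=1\{j=l\}$. Let $\xi^{(j)}$ be the vector (8) for $L_j$. Its entries are bounded by $\ell^C$.

Let $P\le M$ be a nonrandom projection such that

$$N-N_P\le CK,\qquad P\mu_{\varphi_j}=0\quad(j\le J). \tag{10}$$

Define $G_{jl}=\boldsymbol\varphi_j'P\xi^{(l)}/N_P$ and $\varrho_j=\boldsymbol\varphi_j'P\xi/N_P-L(\varphi_j)$. By (9), w.h.p. all entries of $G-\mathbb I_J$ and $\varrho$ are at most $\ell^C/\sqrt N$ in absolute value. So $G$ is invertible, and $\kappa=G^{-1}\varrho$ satisfies $\|\kappa\|_1\le\ell^C/\sqrt N$. Set

$$w_P=\frac1{N_P}P\Big(\xi-\sum_{l=1}^J\kappa_l\xi^{(l)}\Big).$$

By construction, $w_P'\boldsymbol\varphi_j=L(\varphi_j)$ for every $j$. In particular, $\sum_iw_{P,i}X_i=a$. The entries of $w_P$ sum to zero because $P\le M$.

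We next bound the size of $w_P$. Lemma 1(b) gives, w.h.p., $\|(M-P)\xi\|\le C\sqrt K$, $\|M\xi\|\le C\sqrt N$ and $\|P\xi^{(l)}\|\le\ell^C\sqrt N$. Also $1/N_P-1/N\le CK/N^2$. For the sup norm, apply Lemma 1(a) to the rows of $P$ and $M$, which have norm at most one. We obtain, w.h.p.,

$$\Big\|w_P-\frac{M\xi}N\Big\|\le\frac{C\sqrt K}N,\qquad \|w_P\|_\infty+\Big\|\frac{M\xi}N\Big\|_\infty\le\frac{C\sqrt\ell}N. \tag{11}$$

Now let $h$ be the indicator of a fixed half-space, let $h_0$ be its average over $I_0$, and put

$$\tilde h=h-h_0-\sum_jL_j(h)\varphi_j.$$

Then $|\tilde h|\le1$, and $\tilde h$ vanishes on each cube $I_j$ that does not meet the boundary of the half-space. Hence $E[\tilde h(Z_i)^2]\le C\ell^{-2}$. Moreover, $L_l(\tilde h)=0$ for all $l$, and $P\mu_{\tilde h}=P\mu_h$. Since $w_P$ is exact on constants and on the $\varphi_j$,

$$w_P'\mathbf h-L(h)=\Big\{\frac{\xi'P\tilde{\mathbf h}}{N_P}-L(\tilde h)\Big\}-\sum_l\kappa_l\Big\{\frac{\xi^{(l)\prime}P\tilde{\mathbf h}}{N_P}-L_l(\tilde h)\Big\}.$$

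Apply (9) with $v=C/\ell$ to each bracket. Since $\|\kappa\|_1\ell^C\to0$, w.h.p.

$$|w_P'\mathbf h-L(h)|\le\frac C{\sqrt{N\ell}}+\frac{C\sqrt\ell}N\|P\mu_h\|. \tag{12}$$

#### Step 3: Bound the minimum of $Q$

For $\alpha\in\mathcal A$, let $\mathcal V_\alpha$ be the subspace in Lemma 2. Let $P_{\alpha\gamma}$ project onto the vectors in the range of $M$ that are orthogonal to $\mathcal V_\alpha$, to $\mathcal V_\gamma$ and to all $\mu_{\varphi_j}$. This projection is nonrandom, is symmetric in $(\alpha,\gamma)$, and satisfies (10). By Lemma 2,

$$\sup_t\|P_{\alpha\gamma}\mu_{h_{\alpha t}}\|\le C\sqrt n\,K^{-1-s}.$$

Take $\bar w=M\xi/N$ and $w_{\alpha\gamma}=w_{P_{\alpha\gamma}}$. By Step 2 and a union bound over $\mathcal A^2\times\mathcal T$, w.h.p. this is a weight family with

$$Q(w)\le\frac{\|M\xi\|}N+C\Big\{\frac\omega{\sqrt{N\ell}}+\frac{\omega\sqrt{n\ell}}{NK^{1+s}}+\frac{\omega\sqrt{\ell K}}N\Big\}.$$

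The first and third terms in braces are $O((N\omega)^{-1/2})$. The second is at most $\sqrt n(\ell/N)^{2+s}\omega^7/\sqrt\ell$. Thus the minimum $\hat Q$ of (5) satisfies, w.h.p.,

$$\hat Q\le\|M\xi\|/N+o(r_n)\le Cr_n. \tag{13}$$

For the linear version, consider the operator $g\mapsto\mu_g$ from $L^2(\mathcal Z)$ to $\mathbb R^n$. By A1 its squared Hilbert–Schmidt norm is at most $Cn$, so its $(K+1)$-th singular value is at most $C\sqrt{n/K}$. Let $P$ project onto the vectors in the range of $M$ that are orthogonal to its first $K$ left singular vectors and to all $\mu_{\varphi_j}$. Then $\|P\mu_h\|\le C\sqrt{n/K}$ for every half-space indicator $h$.

Take every vector of the family equal to $w_P$. If $N\ge\sqrt n\,\ell^2$, then

$$\frac{\omega\sqrt{\ell n/K}}N\le\frac{\omega^{5/2}}{\ell\sqrt N}=o(N^{-1/2}).$$

So (11) and (12) again give (13). The remaining steps apply to both versions.

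#### Step 4: Discretize the true regression function

From now on $w$ is the minimizing family. Take $\alpha_*\in\mathcal A$ within $n^{-2}$ of $\alpha_0$. Let $\psi_*(v)$ be the value of $\psi_0$ at the largest point of $\mathcal T$ strictly below $v$. For $n>A$, the function $f_*(x,z)=x'\beta_0+\psi_*(z'\alpha_*)$ can be written, for $z\in\mathcal Z$, as

$$f_*(x,z)=x'\beta_0+\text{constant}+\sum_{t\in\mathcal T}\pi_th_{\alpha_*t}(z),\qquad \pi_t\ge0,\quad\sum_t\pi_t\le2A.$$

Put $\delta=(A+1)n^{-2}$. Monotonicity gives

$$|f_0-f_*|\le\psi_0(z'\alpha_0+\delta)-\psi_0(z'\alpha_0-\delta),\qquad \int\{\psi_0(v+\delta)-\psi_0(v-\delta)\}\,dv\le4A\delta.$$

The densities and the volumes of the sections of $\mathcal Z$ are bounded. Hence $E\|\mathbf f_0-\mathbf f_*\|\le E\|\mathbf f_0-\mathbf f_*\|_1\le C/n$ and $|L(f_0)-L(f_*)|\le C/n^2$. Together with (13), this gives

$$\max_\gamma|w_{\alpha_*\gamma}'\mathbf f_0-L(f_0)|\le2A\operatorname{imb}(w)+\{\|\bar w\|+\operatorname{spr}(w)\}\|\mathbf f_0-\mathbf f_*\|+\frac C{n^2}=O_p(r_n/\omega). \tag{14}$$

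#### Step 5: Analyze the selection rule

The weights are functions of the regressors. By A4 and a union bound,

$$\max_\gamma|(w_{\alpha_*\gamma}-\bar w)'\epsilon|=O_p(\sqrt\ell\,\operatorname{spr}(w))=O_p(r_n/\omega).$$

The weights also annihilate $D\eta_0$. With (14), we get

$$R:=\max_\gamma|w_{\alpha_*\gamma}'Y-L(f_0)-\bar w'\epsilon|=O_p(r_n/\omega). \tag{15}$$

The criterion in (6) is at most $2R$ at $\alpha_*$, and hence also at $\check\alpha$. So $|\hat L-w_{\check\alpha\alpha_*}'Y|\le2R$. Since $w_{\check\alpha\alpha_*}=w_{\alpha_*\check\alpha}$, it follows that

$$|\hat L-L(f_0)-\bar w'\epsilon|\le3R=O_p(r_n/\omega). \tag{16}$$

By A4 and (13), $\bar w'\epsilon=O_p(r_n)$. This proves the claim for $(\hat\beta,\hat b)$. Under A5, restricting the integral for $c_0$ in (3) to $z_1\ge1/2$ gives $\|b_0\|=c_0\ge1/C$. The claim for $\hat\alpha$ follows from $\|\hat\alpha-\alpha_0\|\le2\|\hat b-b_0\|/\|b_0\|$. $\square$

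### A.2 Lemmas

**Lemma 1.** *Let $\xi,\upsilon\in[-1,1]^n$ be centered random vectors such that the collections $\{(\xi_i,\upsilon_i)\}$ belonging to different clusters are independent. Suppose $E[\upsilon_i^2]\le v^2$. Let $\mu$ be a nonrandom vector and $P$ a nonrandom projection of rank at most $q$. Then, w.h.p.,*

$$\text{(a) }|\xi'\mu|\le C\sqrt\ell\|\mu\|,\qquad\text{(b) }\|P\upsilon\|\le C(v\sqrt q+\sqrt\ell),\qquad\text{(c) }|\xi'P\upsilon-E[\xi'P\upsilon]|\le C(v\sqrt{q\ell}+\ell).$$

*Proof.* We prove the same bounds for $L^p$ norms, with $p\ge2$ in place of $\ell$. Markov's inequality with $p$ a multiple of $\ell$ then finishes the proof.

Split the indices into at most $A$ classes, each containing at most one member of every cluster. By the triangle inequality, it suffices to treat one class for $\xi$ and one for $\upsilon$. After indexing by clusters and padding with zeros, the pairs $(\xi_i,\upsilon_i)$ are independent. The projection is replaced by a matrix $F$ with operator norm at most one and $\|F\|_{\mathrm F}^2\le q$.

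Part (a) is Hoeffding's inequality. For (b), $E\|F\upsilon\|\le v\sqrt q$. A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). Apply this to $\|F\upsilon\|$.

For (c), the diagonal sum $\sum_iF_{ii}\xi_i\upsilon_i$ has bounded independent terms and variance at most $v^2q$. Bernstein's inequality bounds its centered $L^p$ norm by $C(v\sqrt{qp}+p)$. The off-diagonal sum is four times the average, over all index subsets $I$, of

$$\sum_{i\in I,\ j\notin I}F_{ij}\xi_i\upsilon_j.$$

For fixed $I$, the vectors $(\xi_i)_{i\in I}$ and $(\upsilon_j)_{j\notin I}$ are independent. Applying (a) conditionally and then (b) bounds the $L^p$ norm of this sum by $C\sqrt p(v\sqrt q+\sqrt p)$. Minkowski's inequality gives (c). $\square$

**Lemma 2.** *Under A1, for each unit vector $\alpha$ and integer $K\ge1$, there is a nonrandom subspace $\mathcal V_\alpha\subset\mathbb R^n$ of dimension at most $CK$ such that every $\mu_{h_{\alpha t}}$, $t\in\mathbb R$, lies within $C\sqrt n\,K^{-1-s}$ of $\mathcal V_\alpha$.*

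*Proof.* The marginal density $\bar p_i$ of $Z_i$ inherits the bounds and the Hölder condition in A1. The density of $Z_i'\alpha$ is

$$q_i(t)=\int_{\mathcal Z_t}\bar p_i(t\alpha+y)\,dy,\qquad\mathcal Z_t=\{y\perp\alpha:t\alpha+y\in\mathcal Z\}.$$

For each $y$ in the projection of $\mathcal Z$ onto $\alpha^\perp$, the set $\{t:y\in\mathcal Z_t\}$ is an interval. Let $\nu$ be the sum of the images of Lebesgue measure in $y$ under its two endpoints. This measure has mass at most $C$ and does not depend on $i$. For $t<\tilde t$, the symmetric difference of $\mathcal Z_t$ and $\mathcal Z_{\tilde t}$ has measure at most $\nu([t,\tilde t])$. Hence

$$|q_i(t)-q_i(\tilde t)|\le C|t-\tilde t|^s+C\nu([t,\tilde t]).$$

Choose at most $CK$ knots in $[-A,A]$, including the endpoints, so that each open gap between knots has length and $\nu$-mass at most $1/K$. On each gap, $q_i$ oscillates by at most $CK^{-s}$. So $t\mapsto\Pr\{Z_i'\alpha>t\}$ differs from its linear interpolant at the knots by at most $CK^{-1-s}$, and it is constant on either side of $[-A,A]$. The interpolation coefficients do not depend on $i$. Take $\mathcal V_\alpha$ to be the span of the vectors $\mu_{h_{\alpha t}}$ at the knots. $\square$

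## B Proof of Theorem 2

Let $m=N+1$ and $T=\lfloor n/m\rfloor$, and form $m$ disjoint groups of $T$ observations. Choose $D$ so that the range of $M$ consists of the vectors that are constant on groups, vanish outside the groups, and sum to zero. This range has dimension $N$ and is orthogonal to constants.

Let $S_i=Z_{i2}$ when the target is $\alpha_0$, and $S_i=X_{i1}$ when it is $\beta_0$. In each distribution below, all coordinates of all regressors are independent. They are uniform on $[-1,1]$ unless stated otherwise, so $\mathcal Z=[-1,1]^d$. Links are extended as constants beyond the range of the index. We use the bound $\|e\|/2$ for the total variation distance between $\mathcal N(0,\mathbb I)$ and $\mathcal N(e,\mathbb I)$.

#### Step 1: Reduce to a comparison of two mixtures

Consider two priors on all unknowns other than $\eta_0$, with the following properties.

- The target is constant under each prior, and its two values are $2\rho$ apart.
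- Each prior gives probability at most $1/10$ to violations of A1–A5.
- The two marginal laws of $(X,Z,MY)$ are within $1/10$ in total variation.

Under both priors, draw $D\eta_0$ independently from $\mathcal N(0,t^2(\mathbb I_n-M))$. Replacing $(\mathbb I_n-M)Y$ by $D\eta_0$ changes each marginal law of the data by at most $E\|\mathbf f_0+\epsilon\|/(2t)$, which vanishes as $t\to\infty$.

Hence, for any estimator, the two marginal probabilities of an error of at least $\rho$ sum to at least $9/10-o(1)$ as $t\to\infty$. After removing the violations, the supremum of this probability over $\mathcal P(D)$ is at least $7/20>1/3$.

#### Step 2: Obtain the term $N^{-1/2}$

Compare the regression functions $Z_{i1}$ and $Z_{i1}+\delta S_i$, with standard normal errors and $\delta=N^{-1/2}/5$. Both have the form (1) with a linear link, and their targets are at least $\delta/2$ apart. Since $E\|MS\|^2=N/3$, the total variation distance in Step 1 is at most $1/10$. This gives the bound $cN^{-1/2}$.

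If $T<20m$, then $n\le CN^2$, so $\sqrt n/N^{2+s}\le CN^{-1/2}$ and the proof is complete. Assume from now on that $T\ge20m$.

#### Step 3: Choose the law of the regressors

Let $q\in[m,2m)$ be a power of two. Let $H$ consist of $m$ rows of a Hadamard matrix of order $q$, so that $H_{gj}=\pm1$ and $HH'=q\mathbb I_m$. Fix a smooth function $\phi$ with compact support in $(0,1)$ such that

$$\int\phi=0,\qquad\phi(1/4)=1,\qquad\phi(3/4)=-1.$$

Fix $\kappa\in(0,1]$ with $\kappa\|\phi'\|_\infty\le1/2$. Parameterize the $j$-th of $q$ equal cells of $[-1,1]$ by $t_j(y)=-1+2(j-1+y)/q$, $y\in[0,1]$. For $i$ in group $g$, set

$$\Pr\{Z_{i1}>t_j(y)\}=\frac{1-t_j(y)}2+\kappa q^{-1-s}H_{gj}\phi(y). \tag{17}$$

The resulting density lies in $[1/4,3/4]$, differs from $1/2$ by $O(q^{-s})$, and has Lipschitz constant $O(q^{1-s})$. It is therefore Hölder of order $s$ with a bounded constant. Also $E[Z_{i1}]=0$, because $\int\phi=0$.

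Let $\Lambda(t)=\log(\frac12\int_{-1}^1e^{tx}dx)$. This function is even and $0\le\Lambda''\le1$. Under both priors, draw $\zeta_1,\dots,\zeta_m$ independently from the symmetric density proportional to

$$\exp\{T\Lambda(\zeta/\sqrt T)-\zeta^2\}.$$

Given $\zeta$, let $S_i$ in group $g$ have the density $\frac12\exp\{\zeta_gx/\sqrt T-\Lambda(\zeta_g/\sqrt T)\}$ on $[-1,1]$. Write $x_g=T^{-1/2}\sum_{i\in g}S_i$. Given all regressors, the $\zeta_g$ are independent with densities proportional to $\exp(\zeta x_g-\zeta^2)$. Thus, exactly,

$$\zeta_g\mid X,Z\ \sim\ \mathcal N(x_g/2,\,1/2). \tag{18}$$

The negative log density of the prior of $\zeta$ has Hessian at least $\mathbb I_m$. For such a density, the variance inequality of Brascamp and Lieb (1976, Theorem 4.1) gives

$$\operatorname{Var}F(\zeta)\le\operatorname{Lip}(F)^2 \tag{19}$$

for every Lipschitz $F$. In particular $E[\zeta_g^2]\le1$, so $\Pr\{\max_g|\zeta_g|>\sqrt T\}\le m/T\le1/20$. Outside this event, A1 and A2 hold if $A_0$ is large enough.

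#### Step 4: Choose the link

Put

$$\tau=\frac1{20q}\min\Big(1,\frac{q^{3/2+s}}{\sqrt T}\Big),\qquad\pi=\frac\tau{\sqrt q}H'\zeta,\qquad\delta=\kappa\tau\sqrt T\,q^{-1/2-s}.$$

Since $T\asymp n/N$ and $q\asymp N$,

$$\delta=\frac\kappa{20}\min(1,\sqrt T\,q^{-3/2-s})\asymp\min(1,\sqrt n/N^{2+s}). \tag{20}$$

Under the first prior, $\beta_0=0$, $\alpha_0$ is the first coordinate vector, the errors are standard normal, and

$$\psi_0(v)=v+\sum_{j=1}^q\big[\pi_j^+1\{v>t_j(1/4)\}+\pi_j^-1\{v>t_j(3/4)\}\big].$$

Here $\pi_j^+$ and $\pi_j^-$ are the positive and negative parts of $\pi_j$, so the link is increasing and satisfies A5. We have $E[\pi_j^2]\le\tau^2$, and hence $\Pr\{\sum_j|\pi_j|>1\}\le q\tau\le1/20$. The total prior probability of a violation of A1–A5 is therefore at most $1/10$.

By (17) and $H\pi=\tau\sqrt q\,\zeta$, for $i$ in group $g$,

$$\sqrt T\,E[\psi_0(Z_{i1})\mid\zeta]=c(\zeta)+\delta\zeta_g, \tag{21}$$

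where $c(\zeta)$ does not depend on $g$.

We next show that this random link is close to a nonrandom line. The $\zeta_g$ are i.i.d. and symmetric, so $\bar\pi=E|\pi_j|\le\tau$ does not depend on $j$. Write

$$\psi_0(v)=\bar cv+q\bar\pi/2+e(v),\qquad\bar c=1+q\bar\pi/2\in[1,41/40].$$

For $v$ in cell $j$,

$$|e(v)|\le\Big|\sum_{l<j}(|\pi_l|-\bar\pi)\Big|+|\pi_j|+\bar\pi.$$

The sum is centered and is a $\tau\sqrt q$-Lipschitz function of $\zeta$. By (19), $E[e(v)^2]\le9q\tau^2$ for every $v\in[-1,1]$.

Define $e_g=T^{-1/2}\sum_{i\in g}\{e(Z_{i1})-E[e(Z_{i1})\mid\zeta]\}$. The $Z_{i1}$ are independent of one another and of $\zeta$, so

$$E\sum_ge_g^2\le9mq\tau^2\le(3/20)^2. \tag{22}$$

#### Step 5: Compare the two priors

Let $y_g=T^{-1/2}\sum_{i\in g}\{f_0(X_i,Z_i)+\epsilon_i\}$ and $z_g=T^{-1/2}\sum_{i\in g}Z_{i1}$. The vector $MY$ is a function of the differences among the $y_g$. Under the first prior, (21) and $E[Z_{i1}]=0$ give

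$$y_g=c(\zeta)+\bar cz_g+\delta\zeta_g+e_g+\bar\epsilon_g,$$

where the $\bar\epsilon_g$ are i.i.d. standard normal and independent of $(\zeta,X,Z)$.

The term $c(\zeta)$ does not affect $MY$. Conditioning on $(\zeta,X,Z)$ and using (22) shows that deleting the $e_g$ changes the joint law by at most $3/40$ in total variation. After both deletions, (18) shows that, given the regressors, the $y_g$ are independent with

$$y_g\sim\mathcal N\big(\bar cz_g+\delta x_g/2,\ 1+\delta^2/2\big). \tag{23}$$

Under the second prior, let the regression function be $\bar cZ_{i1}+(\delta/2)S_i$, with $\mathcal N(0,1+\delta^2/2)$ errors. This has the form (1) with a linear link and satisfies A3–A5. The marginal law of the regressors is the same as under the first prior, and (23) holds exactly.

The two laws of $(X,Z,MY)$ are therefore within $3/40$ in total variation, while the targets are at least $\delta/4$ apart. Step 1 and (20) give the bound $c\min(1,\sqrt n/N^{2+s})$. Together with Step 2, this proves the theorem. $\square$

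## C Proof of Theorem 3

#### Step 1: Linearize the estimator

Under (7), $r_n\le2/\sqrt N$. By (5) and (13),

$$\sum_i\|W_i\|^2=O_p(1/N),\qquad\max_i\|W_i\|=O_p(\ell/N). \tag{24}$$

Put $v_i=u'\Gamma_0W_i$ and $V=\sum_iv_i^2\sigma_i^2$. By (16) and a Taylor expansion of $b\mapsto b/\|b\|$,

$$u'(\hat\theta-\theta_0)=v'\epsilon+O_p(N^{-1/2}/\omega). \tag{25}$$

A5 is used only to keep $\|b_0\|$ away from zero, which is unnecessary if $u$ involves only $\beta_0$.

#### Step 2: Bound the error in the residuals

Let $g=\hat f-f_*$, with $f_*$ as in Appendix A. Up to a constant, $f_*$ is feasible in the definition of $\hat f$ once $\ell\ge2A$. Hence

$$\|M\mathbf g\|^2\le2\epsilon'M\mathbf g+2\|\mathbf f_0-\mathbf f_*\|\,\|M\mathbf g\|. \tag{26}$$

Let $\tilde P_{\alpha\gamma}$ project onto the vectors in the range of $P_{\alpha\gamma}$ that are orthogonal to the columns of $X$. By Lemmas 1(b) and 2, and by (7), w.h.p.

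$$\|\tilde P_{\alpha\gamma}\mathbf h_{\alpha t}\|\le\|P_{\alpha\gamma}\mathbf h_{\alpha t}\|\le C(\sqrt n\,K^{-1-s}+\sqrt N)\le C\sqrt N$$

for all $\alpha,\gamma\in\mathcal A$ and $t\in\mathcal T$.

Condition on the regressors. The projection $M-\tilde P_{\alpha\gamma}$ has rank at most $CK$, so the unit sphere of its range has a $1/2$-net of size at most $5^{CK}$. By A4 and union bounds, w.h.p.

$$\max_{\alpha,\gamma}\|(M-\tilde P_{\alpha\gamma})\epsilon\|\le C\sqrt K,\qquad\max_{\alpha,\gamma,t}|\epsilon'\tilde P_{\alpha\gamma}\mathbf h_{\alpha t}|\le C\sqrt{N\ell}.$$

Apart from a constant and a linear function of $x$, the function $g$ is a combination of steps in two directions, with absolute coefficients summing to at most $2\ell$. Using the projection for this pair of directions gives

$$\epsilon'M\mathbf g\le C\sqrt K\|M\mathbf g\|+C\ell^{3/2}\sqrt N.$$

Substituting into (26), we obtain

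$$\|\hat e-M\epsilon\|^2=O_p(K+\ell^{3/2}\sqrt N)=O_p(N/\ell). \tag{27}$$

Under A6(b), $N\ge n/2$, so $\|M\mathbf h_{\alpha t}\|\le\sqrt{2N}$. The same argument then applies with $M$ in place of $P_{\alpha\gamma}$. The removed subspace now has dimension at most $k$, which gives

$$\|\hat e-M\epsilon\|^2=O_p(\ell^{3/2}\sqrt N). \tag{28}$$

#### Step 3: Estimate the variance

Let $\Omega=\sum_iW_iW_i'\sigma_i^2$ and $\hat\Omega=\sum_iW_iW_i'\hat\sigma_i^2$. We show that

$$\hat\Omega-\Omega=O_p(N^{-1}\ell^{-1/2}). \tag{29}$$

By A4, a quadratic form $\epsilon'F\epsilon$ whose matrix depends only on the regressors has conditional variance at most $C\|F\|_{\mathrm F}^2$.

Under A6(a), this gives $\|M\epsilon\|^2/N=\sigma_i^2+O_p(N^{-1/2})$. Then (24) and (27) imply (29).

Under A6(b), $M\circ M$ is diagonally dominant with margin

$$M_{ii}^2-\sum_{j\ne i}M_{ij}^2=M_{ii}(2M_{ii}-1)\ge1/A.$$

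Its inverse therefore exists and has absolute row sums at most $A$. We have $\hat\Omega_{jl}=\sum_i\chi_i\hat e_i^2$, where $\chi=(M\circ M)^{-1}(W_{ij}W_{il})_{i\le n}$. By (24), $\|\chi\|_\infty=O_p(\ell^2/N^2)$.

The quadratic form $\sum_i\chi_i(M\epsilon)_i^2$ has conditional mean $\Omega_{jl}$ and conditional standard deviation at most $C\sqrt N\|\chi\|_\infty$. By (28), it differs from $\hat\Omega_{jl}$ by at most

$$\|\chi\|_\infty\|\hat e-M\epsilon\|\,\|\hat e+M\epsilon\|=O_p(\ell^{11/4}N^{-5/4}).$$

This proves (29). Since $\hat\Gamma u-\Gamma_0u=O_p(N^{-1/2})$,

$$\hat V-V=O_p(N^{-1}\ell^{-1/2}). \tag{30}$$

#### Step 4: Prove (i)

The bound on the length follows from (24) and (30). By (25) and (30), outside an event of vanishing probability the interval covers $u'\theta_0$ whenever

$$|v'\epsilon|\le zV^{1/2}+\tfrac12(N\omega)^{-1/2}.$$

Condition on the regressors. If $V\le1/(N\omega^2)$, Chebyshev's inequality shows that this inequality fails with probability at most $4/\omega$. Otherwise, the Berry–Esseen theorem bounds the Kolmogorov distance between $v'\epsilon/V^{1/2}$ and $\mathcal N(0,1)$ by

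$$C\|v\|_\infty\|v\|^2V^{-3/2}=O_p(\ell\omega^3/\sqrt N)=o_p(1). \tag{31}$$

Taking expectations proves (i).

#### Step 5: Prove (ii)

Each coordinate function $x_j$ or $z_j$ has the form of $f_0$ with a link satisfying A3, so (14) applies to it. Replacing $w_{\alpha_*\gamma}$ by $\bar w$ in (14) costs at most $A\sqrt n\operatorname{spr}(w)$, which is $o_p(1)$ when $N\asymp n$. Hence

$$\sum_iW_i(X_i',Z_i')\xrightarrow{p}\begin{bmatrix}\mathbb I_k&0\\0&(\int_{\mathcal B}z_1^2\,dz)\,\mathbb I_d\end{bmatrix}.$$

The limit is nonsingular, and the regressor matrix has operator norm at most $C\sqrt n$. So the smallest eigenvalue of $\sum_iW_iW_i'$ is at least $1/(Cn)$ with probability tending to one. On that event, $V\ge1/(CN)$. The conclusion follows from (25), (30) and (31). $\square$

## References

[1] Balabdaoui, F., Durot, C. and H. Jankowski (2019) Least squares estimation in the monotone single index model, *Bernoulli*, 25, 3276–3310.

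[2] Balabdaoui, F. and P. Groeneboom (2020) Profile least squares estimators in the monotone single index model, arXiv:2001.05454.

[3] Balabdaoui, F., Groeneboom, P. and K. Hendrickx (2019) Score estimation in the monotone single-index model, *Scandinavian Journal of Statistics*, 46, 517–544.

[4] Boucheron, S., Lugosi, G. and P. Massart (2013) *Concentration Inequalities*, Oxford University Press.

[5] Brascamp, H. J. and E. H. Lieb (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *Journal of Functional Analysis*, 22, 366–389.

[6] Brillinger, D. R. (1983) A generalized linear model with "Gaussian" regressor variables, in *A Festschrift for Erich L. Lehmann*, Wadsworth.

[7] Cai, T. T. and M. G. Low (2004) Minimax estimation of linear functionals over nonconvex parameter spaces, *Annals of Statistics*, 32, 552–576.

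[8] Carroll, R. J., Fan, J., Gijbels, I. and M. P. Wand (1997) Generalized partially linear single-index models, *Journal of the American Statistical Association*, 92, 477–489.

[9] Cattaneo, M. D., Jansson, M. and W. K. Newey (2018) Inference in linear regression models with many covariates and heteroscedasticity, *Journal of the American Statistical Association*, 113, 1350–1361.

[10] Chen, J., Gao, J. and D. Li (2013) Estimation in partially linear single-index panel data models with fixed effects, *Journal of Business & Economic Statistics*, 31, 315–330.

[11] Donoho, D. L. (1994) Statistical estimation and optimal recovery, *Annals of Statistics*, 22, 238–270.

[12] Goldenshluger, A. and O. Lepski (2008) Universal pointwise selection rule in multivariate function estimation, *Bernoulli*, 14, 1150–1190.

[13] Hirshberg, D. A. and S. Wager (2021) Augmented minimax linear estimation, *Annals of Statistics*, 49, 3206–3227.

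[14] Juditsky, A. and A. Nemirovski (2020) Near-optimal recovery of linear and N-convex functions on unions of convex sets, *Information and Inference*, 9, 423–453.

[15] Kline, P., Saggio, R. and M. Sølvsten (2020) Leave-out estimation of variance components, *Econometrica*, 88, 1859–1898.

[16] Liang, H., Liu, X., Li, R. and C.-L. Tsai (2010) Estimation and testing for partially linear single-index models, *Annals of Statistics*, 38, 3811–3836.

[17] Newey, W. K. and P. A. Ruud (2005) Density weighted linear least squares, in *Identification and Inference for Econometric Models*, Cambridge University Press.

[18] Reiersøl, O. (1950) Identifiability of a linear relation between variables which are subject to error, *Econometrica*, 18, 375–389.

[19] Xia, Y. and W. Härdle (2006) Semi-parametric estimation of partially linear single-index models, *Journal of Multivariate Analysis*, 97, 1162–1184.

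[20] Xu, M. and T. Otsu (2020) Score estimation of monotone partially linear index model, *Journal of Nonparametric Statistics*, 32, 838–863.
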